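\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\MM}{\mathsf{M}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bp}{\boldsymbol{p}}
\newcommand{\bq}{\boldsymbol{q}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}

\begin{document}

\title{Polynomially Many Online Gaussian Kernel Learners for Nearly the Arithmetic Cost of One}
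\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
To achieve regret $O(\sqrt N)$ over $N$ time instants against a ball of the Gaussian reproducing kernel Hilbert space, a random Fourier feature learner needs about $N$ features in high dimension. Under diffusion, every node of a network pays this cost in full. We show that the nodes can share it. Consider convex Lipschitz losses and arbitrary inputs in $\R^d$ that are fixed in advance and lie within $N^{o(1)}$ bandwidths of the origin. On any connected graph with $K$ nodes, where $(K+d)K^{25/4}\le N$, our protocol attains the optimal order $K\sqrt N$ of networkwise regret with $N^{1+o(1)}/K$ amortized arithmetic operations per node and time instant. It uses fast rectangular matrix multiplication and multi-hop exchanges before each prediction. The cost is optimal up to a factor $N^{o(1)}$ among finite-precision predictors whose memory accesses do not depend on the current inputs, provided that the dimension and the squared radius are at least logarithmic in $N$. In the same model, nodes that predict locally need $N^{1-o(1)}$ operations each, on average, however much they communicate beforehand.
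\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{kernel} method that learns from a stream adds one term to its solution for every observation. In a network, this growing sum has to be transmitted as well as evaluated. Bouboulis, Chouvardas and Theodoridis \cite{BCT} replaced it by a vector of $D$ weights on random Fourier features (RFF) \cite{RR1}, which the nodes update by diffusion. For $K$ nodes and $N$ time instants, they bounded the networkwise regret against the best weight vector by $O(K\sqrt N)$. Related distributed schemes are studied in \cite{Kamp,RRR,CH}.

The cost of this approach is set by $D$. The features reproduce a function of unit norm in the reproducing kernel Hilbert space (RKHS) with an error of order $D^{-1/2}$ \cite{RR2}. For a nonsmooth loss, such as the hinge or the absolute loss, keeping the same regret against the RKHS itself therefore calls for $D$ of order $N$. Every node then performs at least $N$ operations per time instant, as it would if it worked alone. Moreover, isolated nodes already achieve regret $O(K\sqrt N)$, and this order cannot be improved on arbitrary data. In the worst case, then, diffusion improves neither the regret nor the computation. We ask whether another form of cooperation can reduce the computation.

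The existing ways of accelerating kernel methods leave this question open. Structured random matrices bring the cost of $D$ features close to $D+d$, where $d$ is the input dimension \cite{Fastfood,MSW}, but every feature is still computed for every input. Dictionary and Taylor methods are much cheaper when $d$ or the effective dimension of the data is small \cite{CLV,JGR}, which need not be the case here. Fast kernel density estimation \cite{CS,Wagner} treats sums with nonnegative weights, whereas a learned expansion is signed and can have large cancellations. Signed sums are treated in \cite{IKSW}, under the assumption that the entries of the kernel matrix have a sum linear in the number of points. We know of no earlier method that achieves regret $O(\sqrt N)$ per node on arbitrary high-dimensional streams with $N^{1-\Omega(1)}$ operations per observation.

We prove that a whole network can learn for nearly the cost of one node. Our setting is the Gaussian kernel with convex Lipschitz losses, and with inputs that are fixed in advance and lie within $N^{o(1)}$ bandwidths of the origin.
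\begin{itemize}
\item If $(K+d)K^{25/4}\le N$, then on every connected graph regret $O(K\sqrt N)$ is attainable with $N^{1+o(1)}/K$ operations and $N^{1+o(1)}/K^2$ transmitted numbers per node and time instant, averaged over time (Corollary \ref{COR:main}). The dimension may be a power of $N$. Theorem \ref{THE:main} gives a bound for all $K$ and $d$.
\item For finite-precision predictors without input-dependent memory access, this number of operations is optimal up to $N^{o(1)}$ once the dimension and the squared radius are at least logarithmic. In that model, any scheme in which each node evaluates its own predictor needs $N^{1-o(1)}$ operations per node (Corollary \ref{COR:lower}).
\end{itemize}
Accordingly, our nodes cooperate when they predict, as well as when they learn. This requires several multi-hop exchanges within a time instant, where \cite{BCT} needs one exchange between neighbors. Each node also keeps its own past data. The results are asymptotic, and we make no claim about practical running times.

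The main tool is a new summary of a kernel expansion. Like an RFF vector, it attains error $D^{-1/2}$ with about $D$ numbers. These numbers are arranged in $s\times s$ matrices, which act as bilinear forms on only about $D/s$ features of the input. Evaluating the summary at $K$ inputs is then a collection of matrix products, and a $K\times s$ by $s\times s$ product costs $s^{2+o(1)}$ operations when $K\le s^{0.32}$ \cite{Cop,VXXZ}.

The construction builds on several known ideas. We use the tensor train decomposition \cite{Os} in its randomized form \cite{HMT,HSW,AlD}, and recursive sketches of tensor powers \cite{PP,Ahle,PT}. Removing a dominant subspace before sampling is the principle behind Hutch++ \cite{Hutch}. Fast matrix multiplication was applied to high powers of inner products in \cite{Val,KKK}. The summary is made dynamic by the logarithmic method \cite{BS}.

Section \ref{SEC:prelim} collects the background. Section \ref{SEC:dist} presents the protocol and its analysis, and Section \ref{SEC:lower} the lower bound. Section \ref{SEC:concl} concludes, and the longer proofs are in the appendices. For a matrix, $\|\cdot\|$ is the spectral norm and $\|\cdot\|_F$ the Frobenius norm. Vectors and tensors carry the Euclidean norm, and functions the RKHS norm.

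\section{Preliminaries}\label{SEC:prelim}

\subsection{The Gaussian RKHS}
Let $\cH$ be the RKHS of $\kappa(\bx,\by)=\exp(-\|\bx-\by\|^2/(2\sigma^2))$ on $\R^d$. Inputs lie in the ball $X=\{\bx:\|\bx\|\le\rho\sigma\}$, where $\rho\ge1$. Write $\bx=\|\bx\|\bu$ with $\bu$ a unit vector, and let $w_j(\bx)$ be the probability that a Poisson variable of mean $\|\bx\|^2/\sigma^2$ equals $j$. Expanding the exponential shows that $h=\sum_r c_r\kappa(\cdot,\bx_r)$ satisfies
\begin{align}\label{EQ:taylor}
h(\bx)=\sum_{j\ge0}\sqrt{w_j(\bx)}\,\langle T_j,\bu^{\otimes j}\rangle,\qquad
T_j=\sum_r c_r\sqrt{w_j(\bx_r)}\,\bu_r^{\otimes j},\qquad
\|h\|^2=\sum_{j\ge0}\|T_j\|^2 .
\end{align}
For $\bx\in X$ we have $\sum_j2^jw_j(\bx)\le e^{\rho^2}$. By the Cauchy--Schwarz inequality, the terms with $j>L$ therefore contribute at most
\begin{align}\label{EQ:tail}
\|h\|\,(2^{-L}e^{\rho^2})^{1/2}
\end{align}
to $h(\bx)$ in absolute value.

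\subsection{Counting Operations}
We work in exact real arithmetic. An arithmetic operation, a comparison, a square root, an exponential, a random draw and a subgradient of a scalar loss each cost one unit. The notation $\tO(\cdot)$ hides a fixed polynomial in $\rho$ and in the logarithms of the other parameters.

Let $\MM(K,s)$ be the number of operations needed to multiply a $K\times s$ by an $s\times s$ matrix and an $s\times K$ by a $K\times s$ matrix. We include reading the factors, so that $\MM(K,s)\ge Ks+s^2$. The exponent of a matrix product does not change when its three dimensions are permuted. Hence the bounds of \cite{VXXZ} give
\begin{align}\label{EQ:mm}
\MM(K,s)\le s^{2+o(1)}\ \text{ for } K\le s^{0.32},\qquad \MM(s,s)\le s^{\omega+o(1)}\ \text{ with }\omega<2.372 .
\end{align}

\subsection{Hadamard Features}\label{SEC:had}
A \emph{Hadamard family} $\bg_1,\bg_2,\dots$ in $\R^n$ is generated as follows. Draw one diagonal matrix of independent random signs. Each $\bg_l$ is this matrix applied to an independent, uniformly chosen row of the $\pm1$ Walsh--Hadamard matrix. If $n$ is not a power of two, we use the next power and keep the first $n$ coordinates.

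Given the signs, the $\bg_l$ are i.i.d.\ with $\E[\bg_l\bg_l^T]=I$. Any $t$ of the products $\langle\bg_l,\bx\rangle$ can be computed in $O(n\log (2n)+t)$ operations. Unconditionally, each $\bg_l$ is a uniform sign vector. Thus, for $\bg,\bg'$ from independent families and any matrix $F$,
\begin{align}\label{EQ:four}
\E\langle\bg,\bx\rangle^4\le3\|\bx\|^4,\qquad \E(\bg^TF\bg')^4\le3\,\E\|F\bg'\|^4\le9\|F\|_F^4 ,
\end{align}
where the last step is Minkowski's inequality over the rows of $F$.

\section{Distributed Kernel-Based Learning with Shared Arithmetic}\label{SEC:dist}

The $K$ nodes form a known connected graph. They know the horizon $N$ and have a common source of randomness, just as the nodes in \cite{BCT} have common frequencies. At time $n$, node $k$ receives $\bx_{k,n}$. The nodes may then exchange messages along the edges, over several hops. Node $k$ predicts $\hat y_{k,n}$ and observes its loss function $\cL_{k,n}$, after which further messages may be exchanged. For $U>0$, the networkwise regret is
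\begin{align*}
\mathrm{Reg}=\sum_{n=1}^N\sum_{k=1}^K\cL_{k,n}(\hat y_{k,n})-\inf_{f\in\cH,\ \|f\|\le U}\ \sum_{n=1}^N\sum_{k=1}^K\cL_{k,n}(f(\bx_{k,n})).
\end{align*}
The protocol rests on the following result, which is proved in Section \ref{SEC:summary}.

\begin{proposition}[Batch evaluation]\label{PRO:summary}
Let $J,s,\ell$ be positive integers with $s\le\ell$, and let $0<\delta<1/2$. Let $h$ be a kernel expansion with $\ell K$ centers in $X$ and arbitrary real coefficients. In $\tO(\ell(J+d)\MM(K,s))$ operations one can build a random function $\hat h$ such that, for each fixed $\bx\in X$, with probability at least $1-\delta$,
\begin{align}\label{EQ:summary}
|\hat h(\bx)-h(\bx)|\le\frac{\|h\|}{s\sqrt J}.
\end{align}
Evaluating $\hat h$ at $K$ points takes $\tO((J+d)\MM(K,s))$ operations.
\end{proposition}

We call $\hat h$ a \emph{summary} of $h$. Algorithm \ref{ALG} runs online kernel gradient descent \cite{Zin,KSW} on a single model $f_n$, which it evaluates only through summaries. It is written for $U=1$ and subgradients bounded by $G=1$. The general case follows by using the losses $z\mapsto\cL_{k,n}(Uz)/(GU)$ and multiplying the predictions by $U$.

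Let $\mu=N^{-1/2}$. The model is defined by $f_1=0$ and
\begin{align}\label{EQ:ogd}
f_{n+1}=\gamma_n(f_n-\mu\phi_n),\qquad \phi_n=\frac1K\sum_{k=1}^K e_{k,n}\,\kappa(\cdot,\bx_{k,n}),
\end{align}
where $e_{k,n}$ is a subgradient of $\cL_{k,n}$ at $\hat y_{k,n}$. The factor $\gamma_n\in\{1/2,1\}$ takes the place of a projection. It is chosen from a running estimate $\nu_n$ of $\|f_n\|^2$. Put $\Gamma(a,b)=\prod_{a<t\le b}\gamma_t$. A time interval $I=(a,b]$ contributes the expansion
\begin{align}\label{EQ:block}
h_I=-\mu\sum_{t\in I}\Gamma(t-1,b)\,\phi_t=f_{b+1}-\Gamma(a,b)f_{a+1},
\end{align}
which has $|I|K$ centers. Let $I_b$ be the interval that ends at $b$ and whose length is the largest power of two dividing $b$. The binary digits of $n-1$ partition $(0,n-1]$ into intervals $I_b$, $b\in\mathcal P_n$. There are at most $\Lambda=\lfloor\log_2N\rfloor+1$ of them, and
\begin{align}\label{EQ:dyadic}
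f_n=\sum_{b\in\mathcal P_n}\Gamma(b,n-1)\,h_{I_b}.
\end{align}

\begin{algorithm}[t]
\caption{Online kernel learning with shared arithmetic.}\label{ALG}
\begin{algorithmic}
\State Choose an integer $1\le s\le\sqrt N$. Set $J=\lceil49\Lambda^2N/s^2\rceil$, $\delta=1/(3KN^2\Lambda)$ and $\nu_1=0$.
\For{$n=1,\dots,N$}
\State Evaluate each $\hat h_{I_b}$, $b\in\mathcal P_n$, jointly at $\bx_{1,n},\dots,\bx_{K,n}$.
\State Node $k$ predicts $\hat y_{k,n}=\sum_{b\in\mathcal P_n}\Gamma(b,n-1)\hat h_{I_b}(\bx_{k,n})$, clipped to $[-4,4]$.
\State Node $k$ stores $\bx_{k,n}$ and a subgradient $e_{k,n}$ of $\cL_{k,n}$ at $\hat y_{k,n}$.
\State Set $\nu'=\nu_n-\frac{2\mu}{K}\sum_ke_{k,n}\hat y_{k,n}$.
\State Set $\gamma_n=1/2$ if $\nu'\ge7$ and $\gamma_n=1$ otherwise. Set $\nu_{n+1}=\gamma_n^2\nu'$.
\State Build $\hat h_{I_n}$ with parameters $J$, $\min\{s,|I_n|\}$, $\delta$, using fresh randomness.
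\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Regret Bound and Complexity}

\begin{assumption}\label{AS:x}
The inputs $\bx_{k,n}$ are arbitrary points of $X$, fixed before the randomness of the protocol is drawn.
\end{assumption}

\begin{assumption}\label{AS:l}
Each $\cL_{k,n}$ is convex, and its subgradients on $[-4U,4U]$ are bounded by $G$ in absolute value.
\end{assumption}

Assumption \ref{AS:l} covers the hinge, absolute and logistic losses, and the squared loss with bounded outputs. No relation between the streams of different nodes is required.

\begin{theorem}\label{THE:main}
Let Assumptions \ref{AS:x} and \ref{AS:l} hold, let $1\le s\le\sqrt N$, and put $B=N/s^2+d$. Algorithm \ref{ALG} has the following properties, where costs are averaged over the $N$ time instants.
\begin{enumerate}
\item With probability at least $1-1/N$, $\mathrm{Reg}\le2GUK\sqrt N$. Moreover, $\E[\mathrm{Reg}]\le7GUK\sqrt N$.
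\item It performs $\tO(B\,\MM(K,s))$ operations in total per time instant.
\item If $s^2\le N/K$, it can be run on any connected graph so that, per time instant, every node performs $\tO(B\,\MM(K,s)/K)$ operations and sends, receives or relays $\tO(BKs)$ numbers. Each time instant uses $\tO(1)$ network-wide exchanges.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix \ref{APP:main}.
\end{proof}

The order $GUK\sqrt N$ is optimal. This is the standard lower bound, obtained by giving all nodes one fixed input and the same linear loss with a fresh random sign at each time.

\begin{corollary}[$K$ learners for the cost of one]\label{COR:main}
Let Assumptions \ref{AS:x} and \ref{AS:l} hold with $\rho=N^{o(1)}$, and let $(K+d)K^{25/4}\le N$. On every connected graph, the regret bounds of Theorem \ref{THE:main} are attained with at most $N^{1+o(1)}/K$ operations and $N^{1+o(1)}/K^2$ transmitted numbers per node and time instant, averaged over time.
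\end{corollary}

\begin{proof}
Take $s=\lfloor K^{25/8}\rfloor$. Then $K+d\le N/s^2$, so part 3 of the theorem applies and $B\le2N/s^2$. Since $K\le(2s)^{0.32}$, \eqref{EQ:mm} gives $\MM(K,s)\le s^2N^{o(1)}$. Finally, $s\ge K^3$ gives $BKs\le2N/K^2$.
\end{proof}

\begin{remark}
Larger networks also save a polynomial factor in total work. Let $\rho=N^{o(1)}$, $d\le N$ and $K\le N^{O(1)}$, and take $s=\lfloor\min\{K,\sqrt{N/d}\}\rfloor$. Part 2 then gives $N^{1+o(1)}s^{\omega-3}$ operations per observation. For $K\ge\sqrt{N/d}$ this is at most $d\,(N/d)^{0.69}N^{o(1)}$. Even Strassen's algorithm gives $N^{1+o(1)}s^{-0.19}$.
\end{remark}

\subsection{Constructing the Summary}\label{SEC:summary}

By \eqref{EQ:taylor}, it is enough to estimate $\langle T,\bu^{\otimes j}\rangle$ for a tensor $T$. We write this number as a short sum of bilinear forms whose matrices have small spectral norm. We then show that such forms can be estimated from $s\times s$ matrices.

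For the first step, let $\Xi_1\in\R^{m\times d}$ and $\Xi_2,\Xi_3,\dots\in\R^{m\times dm}$ have independent $\mathcal N(0,1/m)$ entries. Define maps $W_k:(\R^d)^{\otimes k}\to\R^m$ by
\begin{align*}
W_1=\Xi_1,\qquad W_{k+1}=\Xi_{k+1}(I_d\otimes W_k).
\end{align*}

\begin{lemma}\label{LEM:range}
Let $m\ge48ks$, and let $F$ be a fixed matrix with $d^k$ columns. Then
\begin{align*}
\E\,\sup\big\{\|F^T\ba\|^2:\ \|\ba\|\le1,\ W_kF^T\ba=0\big\}\le\frac{258\,\|F\|_F^2}{s}.
\end{align*}
\end{lemma}

\begin{proof}
See Appendix \ref{APP:range}.
\end{proof}

For the second step, fix positive integers $k,P,s$ and put $n_0=18kPs$. Let $S_1,\dots,S_k$ be independent $n_0\times dn_0$ matrices. The rows of each are $n_0^{-1/2}(\bg_l\otimes\bg_l')^T$, taken from two independent Hadamard families in $\R^d$ and $\R^{n_0}$. Let $Z_0\in\R^{n_0\times1}$ be a fixed unit vector, and set
\begin{align*}
Z_t=S_t(I_d\otimes Z_{t-1}),\qquad Z=Z_k .
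\end{align*}
The vector $Z\bu^{\otimes k}$ is obtained with $2k$ Hadamard transforms.

Now let $R$ be a matrix with $n_1$ rows and $d^k$ columns. Draw two further Hadamard families, $\bg_{\beta,l}\in\R^{n_1}$ and $\bg'_{\beta,l}\in\R^{n_0}$, indexed by $\beta\le P$ and $l\le s$. We store the $P$ matrices $C_\beta\in\R^{s\times s}$ with entries
\begin{align*}
(C_\beta)_{l,l'}=\bg_{\beta,l}^T\,RZ^T\,\bg'_{\beta,l'},
\end{align*}
and we estimate $\ba^TR\bb$ by
\begin{align}\label{EQ:est}
\widehat R(\ba,\bb)=\frac1{Ps^2}\sum_{\beta=1}^P\sum_{l,l'=1}^s\langle\bg_{\beta,l},\ba\rangle\,(C_\beta)_{l,l'}\,\langle\bg'_{\beta,l'},Z\bb\rangle .
\end{align}

\begin{lemma}\label{LEM:tiles}
For fixed $R$ and fixed vectors $\ba,\bb$ of norm at most one,
\begin{align*}
\E\big(\widehat R(\ba,\bb)-\ba^TR\bb\big)^2\le\frac{10\,\|R\|^2}{Ps}+\frac{21\,\|R\|_F^2}{Ps^2}.
\end{align*}
\end{lemma}

\begin{proof}
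See Appendix \ref{APP:tiles}.
\end{proof}

The estimate uses only $2Ps$ features of its arguments. When $\|R\|^2$ is of order $1/s$ and $\|R\|_F\le1$, it has the variance of an average of $Ps^2$ independent features.

\begin{proof}[Proof of Proposition \ref{PRO:summary}]
Choose $L=O(\rho^2+\log(sJ))$ so that \eqref{EQ:tail} is at most $\|h\|/(2s\sqrt J)$. Put $m=48Ls$ and $P=(204L)^2J$. The scalar $T_0$ is stored exactly. Fix $1\le j\le L$, and write $T=T_j=\sum_r\alpha_r\bu_r^{\otimes j}$. Let $T_{(i)}$ denote $T$ reshaped as a $d^i\times d^{j-i}$ matrix.

\emph{Step 1: decomposition.} Start with $V_0=1$. For $i=1,\dots,j-1$ define
\begin{align*}
A_i=(V_{i-1}\otimes I_d)^TT_{(i)},\qquad Y_i=A_iW_{j-i}^T,\qquad V_i=(V_{i-1}\otimes I_d)Q_i,\qquad R_i=(I-Q_iQ_i^T)A_i .
\end{align*}
Here $Q_i$ consists of an orthonormal basis of the range of $Y_i$, padded with zero columns to $m$ columns. Also define the vector $A_j=(V_{j-1}\otimes I_d)^TT_{(j)}$. Each $A_i$ has at most $md$ rows, and $\|V_i\|\le1$. For a unit vector $\bu$, let
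\begin{align*}
\bp_0(\bu)=1,\qquad \ba_i(\bu)=\bp_{i-1}(\bu)\otimes\bu,\qquad \bp_i(\bu)=Q_i^T\ba_i(\bu).
\end{align*}
All these vectors have norm at most one. The numbers
\begin{align*}
\tau_i=\big\langle T,\ (V_{i-1}\bp_{i-1}(\bu))\otimes\bu^{\otimes(j-i+1)}\big\rangle=\ba_i(\bu)^TA_i\,\bu^{\otimes(j-i)}
\end{align*}
satisfy $\tau_1=\langle T,\bu^{\otimes j}\rangle$ and $\tau_{i+1}=\ba_i(\bu)^TQ_iQ_i^TA_i\bu^{\otimes(j-i)}$. Telescoping gives the identity
\begin{align}\label{EQ:tele}
\langle T,\bu^{\otimes j}\rangle=\ba_j(\bu)^TA_j+\sum_{i=1}^{j-1}\ba_i(\bu)^TR_i\,\bu^{\otimes(j-i)} .
\end{align}

\emph{Step 2: the residuals have small spectral norm.} Clearly $\|R_i\|_F\le\|T\|$. For a unit vector $\bz$, put $\bz'=(I-Q_iQ_i^T)\bz$ and $\ba=(V_{i-1}\otimes I_d)\bz'$. Then
\begin{align*}
\|\ba\|\le1,\qquad R_i^T\bz=T_{(i)}^T\ba,\qquad W_{j-i}T_{(i)}^T\ba=Y_i^T\bz'=0 .
\end{align*}
Hence $\|R_i\|^2$ is at most the supremum in Lemma \ref{LEM:range} for the \emph{fixed} matrix $T_{(i)}$. The dependence between $V_{i-1}$ and $W_{j-i}$ is therefore harmless, and $\E\|R_i\|^2\le258\|T\|^2/s$.

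\emph{Step 3: the error.} We store $Q_1,\dots,Q_{j-1}$ and $A_j$, and we estimate each term of the sum in \eqref{EQ:tele} by \eqref{EQ:est}, using fresh randomness. By Lemma \ref{LEM:tiles} and Step 2, each term has mean squared error at most
\begin{align*}
\frac{(2580+21)\|T\|^2}{Ps^2}=\left(\frac{51\|T\|}{s\sqrt P}\right)^2 .
\end{align*}
Substitute these estimates into the terms $j\le L$ of \eqref{EQ:taylor}. By the Minkowski and Cauchy--Schwarz inequalities, the root mean squared error for the truncated sum is at most
\begin{align*}
\frac{51L}{s\sqrt P}\sum_{j\le L}\sqrt{w_j(\bx)}\,\|T_j\|\le\frac{51L\|h\|}{s\sqrt P}=\frac{\|h\|}{4s\sqrt J}.
\end{align*}
Markov's inequality and the choice of $L$ show that \eqref{EQ:summary} holds with probability at least $3/4$. We let $\hat h$ be the median of $O(\log(1/\delta))$ independent copies.

\emph{Step 4: the cost.} The large objects $T$, $V_i$ and $R_i$ are never formed. With $\bq_i(\bu)=\ba_i(\bu)-Q_i\bp_i(\bu)$, the matrices that we need are
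\begin{align*}
Y_i&=\sum_r\alpha_r\,\ba_i(\bu_r)\big(W_{j-i}\bu_r^{\otimes(j-i)}\big)^T,\qquad A_j=\sum_r\alpha_r\,\ba_j(\bu_r),\\
(C_\beta)_{l,l'}&=\sum_r\alpha_r\,\langle\bg_{\beta,l},\bq_i(\bu_r)\rangle\,\langle\bg'_{\beta,l'},Z\bu_r^{\otimes(j-i)}\rangle ,
\end{align*}
where $W_{k+1}\bu^{\otimes(k+1)}=\Xi_{k+1}(\bu\otimes W_k\bu^{\otimes k})$. Cut each of $\Xi_k$, $Y_i$, $Q_i$ and $A_j$ into $d$ slices of size at most $m\times m$. We call these slices and the matrices $C_\beta$ the \emph{tiles}. Over all degrees, levels and copies there are $\tO(J+d)$ tiles, each of order $\tO(s)$.

We process the levels $i$ in increasing order, and at each level we take the centers in $\ell$ batches of $K$. The work on a batch is of two kinds:
\begin{enumerate}
\item[(a)] Hadamard transforms and vector operations for one point at a time. These cost $\tO((J+d)s)$ per point.
\item[(b)] For each tile, a bounded number of products that apply the tile or its transpose to $K$ vectors, or add $K$ outer products to it. Each costs $\tO(\MM(K,s))$.
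\end{enumerate}
Since $Ks\le\MM(K,s)$, a batch costs $\tO((J+d)\MM(K,s))$ over all levels. Drawing the random matrices costs no more than one batch. Each $Q_i$ is found by Gram--Schmidt in $O(dm^3)$ operations, which is $\tO(\ell ds^2)$ because $s\le\ell$. This proves the bound for the construction. An evaluation at $K$ points is one batch of work of kinds (a) and (b).
\end{proof}

\section{Revisiting Local Prediction}\label{SEC:lower}

We now show that the saving in Corollary \ref{COR:main} is the largest possible for a broad class of predictors, and that within this class it requires joint prediction. The argument is an elementary count.

Say that node $k$ \emph{predicts from the bit string} $\xi_{k,n}$ if two conditions hold. First, $\xi_{k,n}$ is chosen before the inputs of time $n$ arrive. Second, $\hat y_{k,n}$ is a function of $\xi_{k,n}$, of the random source, and of all inputs up to time $n$. Thus the string contains everything that the prediction uses about past losses. It may be produced with unlimited computation and communication, and different nodes may use the same string.

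\begin{proposition}\label{PRO:lower}
Let $C\ge1$, $N\ge2^{15}C^2$, $d\ge\log_2N$ and $\rho^2\ge8\ln(2N)$. Suppose that a protocol of this form has $\E[\mathrm{Reg}]\le CUK\sqrt N$ on every fixed sequence of inputs in $X$ and absolute losses $|z-y_{k,n}|$. Then, on some such sequence,
\begin{align*}
\frac1{KN}\sum_{k,n}\Pr\left[\,\mathrm{length}(\xi_{k,n})>\frac{N}{2^{13}C^2}\right]\ge\frac12 .
\end{align*}
\end{proposition}

\begin{proof}
Let $M=\lfloor N/(512C^2)\rfloor\ge64$ and $\Delta=\sigma\sqrt{2\ln(2N)}$. The ball of radius $2\Delta$ lies in $X$. By comparing volumes, a maximal $\Delta$-separated subset of this ball has at least $2^d\ge M$ points. Choose $M$ of them. Their Gram matrix has off-diagonal entries at most $1/(2N)$, so its eigenvalues are at least $1/2$.

Give the points independent, uniformly random labels $\pm\eta$, where $\eta=U/\sqrt{2M}$. Some $f\in\cH$ with $\|f\|^2\le2M\eta^2=U^2$ interpolates these labels, so the regret equals the total loss. At each time, draw one of the $M$ points uniformly and give it to all nodes.

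Fix $k$ and $n$, and condition on the random source and the earlier inputs. These are independent of the labels. Each possible string now determines $M$ predictions, one for each possible current input. Call a string short if its length is at most $M/8$. There are fewer than $2^{M/8+1}$ short strings. By Hoeffding's inequality, a fixed vector of predictions has the wrong sign at no more than $M/4$ points with probability at most $e^{-M/8}$. Hence, except with probability $2(2/e)^{M/8}\le1/4$, every short string has loss at least $\eta$ on at least a quarter of the points.

The current input is independent of the labels and of $\xi_{k,n}$. The expected loss of node $k$ at time $n$ is therefore at least $\frac\eta4(\pi_{k,n}-\frac14)$, where $\pi_{k,n}$ is the probability that $\xi_{k,n}$ is short. Averaging over $k,n$ and using the regret bound, we obtain
\begin{align*}
\frac1{KN}\sum_{k,n}\pi_{k,n}\le\frac14+4C\sqrt{\frac{2M}{N}}\le\frac12 .
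\end{align*}
The same bound holds for at least one realization of the data. Finally, $M/8\ge N/(2^{13}C^2)$.
\end{proof}

A \emph{straight-line predictor} is a sequence of operations that is fixed before the current inputs arrive. Each operation comes from a fixed finite list, which may include $\cos$, $\exp$, $\min$ and $\max$, and has at most two operands. An operand is an earlier result, a constant of $N^{o(1)}$ bits, or an entry of a table of $N^{O(1)}$ reals that depend only on the inputs and the random source. The program may change arbitrarily from one time instant to the next. RFF models, Nystr\"om models and dictionary expansions, with coefficients of that precision, all have this form.

\begin{corollary}\label{COR:lower}
Let $d\ge\log_2N$ and $\rho^2\ge8\ln(2N)$. Consider protocols with expected regret $O(UK\sqrt N)$ for the absolute loss. On some data sequence the following hold, in expectation and on average over time.
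\begin{enumerate}
\item If the $K$ predictions are computed by one joint straight-line predictor, it performs at least $N^{1-o(1)}$ operations.
\item If every node computes its prediction by its own straight-line predictor, the nodes perform at least $KN^{1-o(1)}$ operations in total.
\end{enumerate}
\end{corollary}

\begin{proof}
A program with $t\le N$ operations is described by $tN^{o(1)}$ bits. Apply Proposition \ref{PRO:lower} with these descriptions as the strings.
\end{proof}

\begin{remark}\label{REM:round}
In the regime of Corollary \ref{COR:main}, Algorithm \ref{ALG} can use a joint straight-line predictor, so the upper and lower bounds refer to the same model. Its evaluation step is a fixed sequence of operations, and the only constants that depend on the losses are the tiles, the scalars $T_0$ and the factors $\Gamma$. Before the median is taken, each estimate is a polynomial of degree at most $L+1$ in these constants. The constants, the coefficients and the number of monomials are all bounded by $\exp(\tO(1))$. Medians and clipping are $1$-Lipschitz in the maximum norm. Rounding the constants to $\tO(1)$ bits therefore changes a prediction by at most $\mu/2$. Replacing $J$ by $4J$ leaves room for this error in \eqref{EQ:acc}, which is the only accuracy that the analysis uses.
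\end{remark}

\begin{remark}
Corollary \ref{COR:lower} does not cover predictors that use the current input to decide which memory cells to read, such as hash tables. Indeed, the data used in its proof are easy for a lookup table. We do not prove a lower bound for such predictors.
\end{remark}

\section{Conclusion}\label{SEC:concl}

On arbitrary data, cooperation cannot improve the order of the networkwise regret, but it can divide the work needed to attain it. We showed this for the Gaussian kernel, convex Lipschitz losses and inputs fixed in advance within $N^{o(1)}$ bandwidths of the origin. When $(K+d)K^{25/4}\le N$, any connected network that can communicate before predicting needs only $N^{1+o(1)}/K$ amortized operations per node and time instant. When the dimension and the squared radius are at least logarithmic, this is optimal among straight-line predictors up to $N^{o(1)}$, and local prediction costs a factor $KN^{-o(1)}$ more. The optimal cost for larger networks remains open, as does the question of whether input-dependent memory access can give a single node a polynomial saving.

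\appendices

\section{Proof of Theorem \ref{THE:main}}\label{APP:main}

We take $G=U=1$.

\emph{Accuracy.} The function $h_I$ is determined before the randomness of its summary is drawn, and the inputs are fixed. Proposition \ref{PRO:summary} therefore applies, conditionally on the past, to each of the at most $KN\Lambda$ evaluations. With probability at least $1-1/N$ they all satisfy \eqref{EQ:summary}. On this event we show by induction that
\begin{align}
&\nu_n<7,\qquad \big|\nu_n-\|f_n\|^2\big|\le\frac{3(n-1)}N,\label{EQ:inv}\\
&|\hat y_{k,n}-f_n(\bx_{k,n})|\le\mu\quad\text{for all }k.\label{EQ:acc}
\end{align}

The bounds \eqref{EQ:inv} hold at $n=1$. Suppose that they hold up to time $n$. Then $\|f_t\|\le\sqrt{10}$ for $t\le n$. Since $\|\phi_t\|\le1$, the two expressions in \eqref{EQ:block} give $\|h_I\|\le\min\{\mu|I|,7\}$ for every interval in use. If $|I|\ge s$, the error of its summary is at most $7/(s\sqrt J)\le\mu/\Lambda$. If $|I|<s$, the error is at most $\mu|I|/(|I|\sqrt J)\le\mu/\Lambda$. Clipping does not increase the error, because $|f_n(\bx)|\le\sqrt{10}<4$. Thus \eqref{EQ:dyadic} yields \eqref{EQ:acc}.

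Now let $f'=f_n-\mu\phi_n$. By the reproducing property,
\begin{align*}
\|f'\|^2=\|f_n\|^2-\frac{2\mu}K\sum_ke_{k,n}f_n(\bx_{k,n})+\mu^2\|\phi_n\|^2 .
\end{align*}
Hence $|\nu'-\|f'\|^2|\le3(n-1)/N+3\mu^2=3n/N$, and multiplying by $\gamma_n^2$ preserves this bound. Also $\nu'<7+8\mu<28$, so $\nu_{n+1}<7$. This completes the induction.

\emph{Regret.} Let $\|f\|\le1$. If $\gamma_n=1/2$, then $\|f'\|^2\ge7-3=4$, and
\begin{align*}
\|f'-f\|^2-\|f'/2-f\|^2=\tfrac34\|f'\|^2-\langle f',f\rangle\ge0 .
\end{align*}
For either value of $\gamma_n$ we thus have
\begin{align*}
\|f_{n+1}-f\|^2\le\|f'-f\|^2\le\|f_n-f\|^2-2\mu\langle\phi_n,f_n-f\rangle+\mu^2 .
\end{align*}
Summing gives $\sum_n\langle\phi_n,f_n-f\rangle\le1/(2\mu)+\mu N/2=\sqrt N$. By convexity and \eqref{EQ:acc},
\begin{align*}
\sum_k\big(\cL_{k,n}(\hat y_{k,n})-\cL_{k,n}(f(\bx_{k,n}))\big)\le\sum_ke_{k,n}\big(\hat y_{k,n}-f(\bx_{k,n})\big)\le K\langle\phi_n,f_n-f\rangle+K\mu .
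\end{align*}
Therefore $\mathrm{Reg}\le2K\sqrt N$. Clipping ensures that $\mathrm{Reg}\le5KN$ always, so $\E[\mathrm{Reg}]\le2K\sqrt N+5K$. This proves part 1.

\emph{Total cost.} At most $\Lambda$ summaries are evaluated at each time. Intervals $I_n$ of equal length are disjoint, so $\sum_n|I_n|\le N\Lambda$. Since $J+d=\tO(B)$, part 2 follows from Proposition \ref{PRO:summary}.

\emph{Sharing the work.} Suppose that $s^2\le N/K$, so that $B\ge K$. Deal the tiles of each summary evenly to the nodes. Each node then owns $\tO(B/K)$ tiles of that summary. A batch consists of the $K$ inputs of one time instant, one at each node, and on average $\tO(1)$ batches are processed per time instant.

Each node performs the work of kind (a) for its own input. This costs $\tO(Bs)$ per batch, and $Bs\le B\,\MM(K,s)/K$. For the work of kind (b), each node sends vectors of length $\tO(s)$ to the owner of every tile. The owner performs the product and, where needed, returns to each node its own part of the result. This costs $\tO(B\,\MM(K,s)/K)$ per node and batch. All messages of a batch together contain $\tO(BKs)$ numbers. We route them along simple paths, so that a node handles each number at most once.

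It remains to distribute Gram--Schmidt. The matrix $Y_i^TY_i$ is a sum of contributions of the $d$ slices of $Y_i$. Each node sends the sum for its own slices to all other nodes. From the total, every node computes in $O(m^3)$ operations the same $m\times m$ matrix $H$ with $Q_i=Y_iH$, and multiplies its slices by $H$. For one summary this takes $\tO((B/K)m^3+Km^2)$ operations per node and $\tO(K^2m^2)$ transmitted numbers in all. Here $m=\tO(\min\{s,|I|\})$. Dividing by $|I|$ leaves $\tO(Bs^2/K+Ks)$ operations and $\tO(K^2s)$ numbers per time instant. Both are within the stated bounds, because $K\le B$. The same is true of the $K^2$ numbers with which all nodes update $\nu_n$.

Finally, the batches of one level can be sent together, and a summary has $\tO(1)$ levels. Each time instant therefore needs $\tO(1)$ exchanges. This proves part 3. \hfill$\square$

\section{Proof of Lemma \ref{LEM:range}}\label{APP:range}

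Write $W=W_k$ and $t=8s$, so that $m\ge6kt$.

\emph{One vector.} The map $W$ is a product of $k$ independent factors of the form $I\otimes\Xi$. Such a factor acts on a fixed tensor by multiplying one of its reshapings by $\Xi$. By rotation invariance, it multiplies the squared norm by a convex combination of variables distributed as $\chi^2_m/m$. We have
\begin{align*}
\E(\chi_m^2/m)^t=\prod_{l=0}^{t-1}\Big(1+\frac{2l}m\Big)\le e^{4t^2/m},\qquad
\E(\chi_m^2/m)^{-t}=\prod_{l=1}^{t}\Big(1-\frac{2l}m\Big)^{-1}\le e^{4t^2/m}.
\end{align*}
The functions $z^t$ and $z^{-t}$ are convex on $(0,\infty)$. Conditioning on one factor after another, we obtain for every unit vector $\bx$
\begin{align}\label{EQ:mom}
\E\|W\bx\|^{\pm2t}\le e^{4kt^2/m}\le2^t .
\end{align}

\emph{One subspace.} Let $\mathcal V$ be a fixed subspace of dimension at most $s$, and let $\|W\|_{\mathcal V}$ be the norm of $W$ restricted to it. The unit sphere of $\mathcal V$ has an $\epsilon$-net with at most $(1+2/\epsilon)^s$ points. Taking $\epsilon=1/2$ and using \eqref{EQ:mom} gives $\E\|W\|_{\mathcal V}^{2t}\le4^t5^s2^t\le16^t$. Therefore
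\begin{align}\label{EQ:sub}
\E\|W\|_{\mathcal V}^2\le16,\qquad\Pr[\|W\|_{\mathcal V}>8]\le4^{-t}.
\end{align}
By \eqref{EQ:mom}, a fixed unit vector has $\|W\bx\|<1/2$ with probability at most $2^{-t}$. Apply this to a $1/32$-net. Except with probability $65^s2^{-t}+4^{-t}\le1/s$, every unit vector of $\mathcal V$ then satisfies
\begin{align}\label{EQ:low}
\|W\bx\|\ge\tfrac12-\tfrac8{32}=\tfrac14 .
\end{align}

\emph{The supremum.} We use the grouping argument familiar from compressed sensing \cite{CRT}. Let $\lambda_1\ge\lambda_2\ge\dots$ be the singular values of $F$, padded with zeros. For $b\ge0$, let $\mathcal V_b$ be spanned by the right singular vectors with indices $bs+1,\dots,(b+1)s$. For $b\ge1$, the number $\lambda_{bs+1}^2$ is at most the mean of the preceding $s$ squares. Hence
\begin{align}\label{EQ:shell}
\sum_{b\ge1}\lambda_{bs+1}^2\le\|F\|_F^2/s .
\end{align}
For $\|\ba\|\le1$, write $F^T\ba=\sum_b\bv_b$ with $\bv_b\in\mathcal V_b$. Then $\|\bv_b\|\le\lambda_{bs+1}\theta_b$ for numbers with $\sum_b\theta_b^2\le1$. In particular, $\sum_{b\ge1}\|\bv_b\|^2\le\|F\|_F^2/s$. If $WF^T\ba=0$ and \eqref{EQ:low} holds on $\mathcal V_0$, then
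\begin{align*}
\|\bv_0\|^2\le16\|W\bv_0\|^2=16\Big\|\sum_{b\ge1}W\bv_b\Big\|^2\le16\sum_{b\ge1}\|W\|_{\mathcal V_b}^2\,\lambda_{bs+1}^2 .
\end{align*}
The right side does not depend on $\ba$. By \eqref{EQ:sub} and \eqref{EQ:shell}, its mean is at most $256\|F\|_F^2/s$. The event that \eqref{EQ:low} fails on $\mathcal V_0$ contributes at most $\|F\|_F^2/s$ to the expected supremum. Adding the three contributions proves the lemma. \hfill$\square$

\section{Proof of Lemma \ref{LEM:tiles}}\label{APP:tiles}

\emph{The map $Z$.} This part follows the composition argument of \cite{Ahle}. Call a random linear map $S$ an \emph{$\epsilon$-sketch} if, for all $\bx,\by$, the product $\langle S\bx,S\by\rangle$ has mean $\langle\bx,\by\rangle$ and variance at most $\epsilon\|\bx\|^2\|\by\|^2$. Taking equal arguments and applying the Cauchy--Schwarz inequality gives
\begin{align}\label{EQ:prod}
\E\big[\|S\bx\|^2\|S\by\|^2\big]\le(1+\epsilon)\|\bx\|^2\|\by\|^2 .
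\end{align}
The map $I\otimes S$ is again an $\epsilon$-sketch. Indeed, for blocks $\bx_i,\by_i$, the standard deviation of $\sum_i\langle S\bx_i,S\by_i\rangle$ is at most $\sqrt\epsilon\sum_i\|\bx_i\|\|\by_i\|\le\sqrt\epsilon\|\bx\|\|\by\|$. By the law of total variance and \eqref{EQ:prod}, the composition of independent sketches with parameters $\epsilon,\epsilon'$ has parameter $(1+\epsilon)(1+\epsilon')-1$.

Given its signs, each $S_t$ has i.i.d.\ rows and $\E[S_t^TS_t]=I$. By \eqref{EQ:four} it is a $(9/n_0)$-sketch. Hence $Z$ is an $\epsilon$-sketch with
\begin{align*}
\epsilon=(1+9/n_0)^k-1\le\frac{18k}{n_0}=\frac1{Ps}.
\end{align*}

\emph{The tiles.} Put $\bar R=RZ^T$ and $\bar\bb=Z\bb$. Condition on $Z$ and on the signs of the two remaining Hadamard families. The summands in \eqref{EQ:est} have the form
\begin{align*}
\psi(\bg,\bg')=\langle\bg,\ba\rangle\,(\bg^T\bar R\bg')\,\langle\bg',\bar\bb\rangle .
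\end{align*}
Their conditional mean is $\ba^T\bar R\bar\bb=\langle ZR^T\ba,Z\bb\rangle$, whose mean squared distance from $\ba^TR\bb$ is at most $\epsilon\|R\|^2$.

Two summands are conditionally independent unless they share $\bg$ or $\bg'$. Counting the pairs that share one or both vectors, we bound the conditional variance of $\widehat R(\ba,\bb)$ by
\begin{align*}
\frac{\E\big[\langle\bg,\ba\rangle^2\langle\bg,\bar R\bar\bb\rangle^2\big]+\E\big[\langle\bg',\bar R^T\ba\rangle^2\langle\bg',\bar\bb\rangle^2\big]}{Ps}+\frac{\E\,\psi(\bg,\bg')^2}{Ps^2},
\end{align*}
where the expectations are also conditional. Now average over the signs. By \eqref{EQ:four} and the Cauchy--Schwarz inequality, the three expectations become at most
\begin{align*}
3\|\bar R\bar\bb\|^2,\qquad 3\|\bar R^T\ba\|^2\|\bar\bb\|^2,\qquad 9\|\bar R\|_F^2\|\bar\bb\|^2 .
\end{align*}
Finally, average over $Z$. The sketch property, applied to each row of $R$, gives $\E\|\bar R\bar\bb\|^2\le\|R\|^2+\epsilon\|R\|_F^2$. Since $\epsilon\le1$, \eqref{EQ:prod} gives $\E[\|\bar R^T\ba\|^2\|\bar\bb\|^2]\le2\|R\|^2$ and $\E[\|\bar R\|_F^2\|\bar\bb\|^2]\le2\|R\|_F^2$. The total mean squared error is therefore at most
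\begin{align*}
\epsilon\|R\|^2+\frac{9\|R\|^2+3\epsilon\|R\|_F^2}{Ps}+\frac{18\|R\|_F^2}{Ps^2}\le\frac{10\|R\|^2}{Ps}+\frac{21\|R\|_F^2}{Ps^2}.
\end{align*}
\hfill$\square$

\end{document}
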